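\documentclass[a4paper, conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ep}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\vc}[1]{{\mathbf{#1}}}
\newcommand{\com}[1]{\vc{#1}_c}
\newcommand{\nadd}[1]{\boxplus_{#1}}

\title{A short proof of the discrete de Bruijn identity for random variables with finite mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Johnson and Guha found a heat equation and a de Bruijn identity for the beamsplitter sum of a geometric random variable and another random variable on the non-negative integers. We give a short proof of both that uses no special functions and no quantum optics. Because Gaussians add, this sum simply rescales a generating function, and the heat equation is the chain rule. The original argument assumes that entropy can be differentiated term by term. Ours needs only a finite mean, and covers the one-sided derivative at transmissivity one.
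\end{abstract}

\section{Introduction and notation}

The de Bruijn identity, published by Stam \cite{stam}, expresses the growth of entropy under Gaussian noise as a Fisher information. Formally it is the heat equation followed by an integration by parts. Barron \cite{barron} justified this calculation for every input of finite variance.

On the non-negative integers $\ZZ_+$, one analogue of this theory is built on the Poisson family \cite{johnson}. Another, built on the geometric family, uses the beamsplitter addition $\nadd{\eta}$ of Guha, Shapiro and Garc\'ia-Patr\'on \cite{guha}. Johnson and Guha \cite{jg} gave a de Bruijn identity for $\nadd{\eta}$, a classical counterpart of the quantum identity of K\"onig and Smith \cite{koenig}. To reach their heat equation they use a Bessel--Laguerre integral, a moment formula for circularly symmetric sums, and the orthogonality and two recurrences of the Laguerre polynomials. Their appendix gives a second route, which quotes the generator of a bosonic Gaussian channel from \cite{gio}. They then differentiate the entropy, on the assumption that this can be done term by term.

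In this paper we replace the special functions by the fact that a sum of independent Gaussians is Gaussian, and we remove the assumption. Logarithms are natural, $p_X$ is the mass function of $X$, and $\lambda_X$ is its mean. The geometric law with mean $\lambda \geq 0$ has masses $\lambda^n/(1+\lambda)^{n+1}$, $n \in \ZZ_+$.

\begin{definition}[\cite{guha,jg}] \label{def:beam}
For $X$ on $\ZZ_+$, let $\com{X} = \TT(X)$ be the circularly symmetric random variable on $\CC$ with density
\begin{equation} \label{eq:tdef}
p_{\com{X}}(\vc{r}) = \sum_{n=0}^\infty p_X[n] \frac{e^{-|\vc{r}|^2} |\vc{r}|^{2n}}{n!\, \pi}.
\end{equation}
The map $\TT$ is one-to-one on laws. With $\com{X}$ and $\com{Y}$ independent, the beamsplitter sum of transmissivity $\eta \in [0,1]$ is
\[
X \nadd{\eta} Y = \TT^{-1} \left( \sqrt{\eta}\, \com{X} + \sqrt{1-\eta}\, \com{Y} \right).
\]
\end{definition}

Apart from \cite{jg}, the closest work is that of Miclo and Patie \cite{miclo}. They show that the gamma kernel in \eqref{eq:tdef} intertwines linear birth--death processes with squared Bessel processes, and they treat Laguerre processes too. The heat equation can be viewed as a relation of this kind. One of their proofs uses generators. The other, which is nearer to ours, compares the Laplace transforms of the two semigroups. We work from Definition \ref{def:beam} and construct neither process. As for differentiating entropy, Wirth \cite[Theorem 2.6]{wirth} does so for general quantum Markov semigroups, under hypotheses that here would require $p_X/p_Y$ to be bounded away from zero and infinity.

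Section \ref{sec:gen} identifies a generating function of $X$ with the value of a density at the origin. Section \ref{sec:scale} states the resulting scaling relation (Theorem \ref{thm:scale}). Section \ref{sec:debruijn} states the heat equation (Theorem \ref{thm:heat}) and the de Bruijn identity (Theorem \ref{thm:main}), and Section \ref{sec:conc} compares the proofs. Sections \ref{sec:pfscale} and \ref{sec:pfmain} contain the main argument. Section \ref{sec:pfcont} supplies the continuity that takes us from almost every $\eta$ to every $\eta$.

\section{A generating function as a density} \label{sec:gen}

Throughout, $\vc{W}$ has the complex Gaussian density $e^{-|\vc{r}|^2}/\pi$ and is independent of all other variables.

\begin{definition}
Let $s>1$. For $X$ on $\ZZ_+$, write $P_X(z) = \ep z^X$ and
\[
F_X(s) := \frac{1}{s} P_X \left( 1 - \frac{1}{s} \right).
\]
For $\vc{U}$ on $\CC$, let $\psi_{\vc{U}}(s)$ be $\pi$ times the continuous density of $\vc{U} + \sqrt{s-1}\, \vc{W}$ at the origin, that is,
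\[
\psi_{\vc{U}}(s) := \frac{1}{s-1}\, \ep \exp \left( - \frac{|\vc{U}|^2}{s-1} \right).
\]
\end{definition}

By uniqueness of Laplace transforms, $\psi_{\vc{U}}$ determines the law of a circularly symmetric $\vc{U}$.

\begin{lemma} \label{lem:link}
For every $X$ on $\ZZ_+$ we have $\psi_{\com{X}} = F_X$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:tdef}, the density of $|\com{X}|^2$ is the mixture of the gamma densities $e^{-x}x^n/n!$ with weights $p_X[n]$, and
\[
\int_0^\infty \frac{e^{-x/(s-1)}}{s-1}\, \frac{e^{-x} x^n}{n!}\, dx = \frac{1}{s} \left( 1 - \frac{1}{s} \right)^n .
\]
\end{IEEEproof}

Lemma \ref{lem:link} is a form of \cite[Eq.~(9)]{jg}, which is derived there through the Bessel--Laguerre integral. In quantum optics, such Gaussian smoothings are the ordered quasiprobabilities of Cahill and Glauber \cite{cahill}.

\section{Scaling and beamsplitter addition} \label{sec:scale}

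From now on $Y$ is geometric with mean $\lambda_Y \geq 0$. For $0 < \eta \leq 1$ we write
\[
Z_\eta = X \nadd{\eta} Y, \quad p_\eta = p_{Z_\eta}, \quad a = (1-\eta) \lambda_Y .
\]

\begin{theorem} \label{thm:scale}
For every $X$ on $\ZZ_+$, the sum $Z_\eta$ is well defined and
\begin{equation} \label{eq:scale}
F_{Z_\eta}(s) = \frac{1}{\eta} F_X \left( \frac{s + \lambda_Y}{\eta} - \lambda_Y \right).
\end{equation}
It can be realized as
\begin{equation} \label{eq:rep}
Z_\eta = V + \xi_1 + \cdots + \xi_X ,
\end{equation}
where $X, V, \xi_1, \xi_2, \ldots$ are independent, $V$ is geometric with mean $a$, and each $\xi_i$ is a copy of $1+V$ with probability $\eta/(1+a)$ and is $0$ otherwise.
\end{theorem}
\begin{IEEEproof} This is given in Section \ref{sec:pfscale}. \end{IEEEproof}

Since $\ep \xi_i = \eta$, the mean of $Z_\eta$ is
\[
\lambda(\eta) = \eta \lambda_X + (1-\eta) \lambda_Y .
\]
Since \eqref{eq:scale} is a dilation about $s = -\lambda_Y$, we also have, in law,
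\begin{equation} \label{eq:semigroup}
Z_\beta \nadd{\eta} Y = Z_{\beta \eta}, \qquad 0 < \beta, \eta \leq 1 .
\end{equation}

\begin{example}
A geometric $X$ has $F_X(s) = 1/(s+\lambda_X)$. Then \eqref{eq:scale} gives $F_{Z_\eta}(s) = 1/(s + \lambda(\eta))$, so $Z_\eta$ is geometric. For general $X$ and $\lambda_Y = 0$, \eqref{eq:rep} is binomial thinning.
\end{example}

The law in \eqref{eq:rep} is classical. It is that of a linear birth--death process with immigration \cite{kendall}, long used as a model for photon counts \cite{shimoda}. Rescaling of generating functions under pure loss or ideal amplification is also familiar in optics \cite{barnett}.

\section{Heat equation and de Bruijn identity} \label{sec:debruijn}

Differentiating \eqref{eq:scale} yields the heat equation of \cite[Theorem IV.1]{jg}. Derivatives at $\eta=1$ are taken from the left.

\begin{theorem} \label{thm:heat}
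Let $X$ be any random variable on $\ZZ_+$ and let $Y$ be geometric. Put $j_\eta[-1] = 0$ and
\[
j_\eta[n] = (n+1) \bigl( \lambda_Y p_\eta[n] - (1+\lambda_Y) p_\eta[n+1] \bigr).
\]
Then for $0 < \eta \leq 1$ and $n \in \ZZ_+$,
\begin{equation} \label{eq:heat}
\eta \frac{\partial}{\partial \eta} p_\eta[n] = j_\eta[n] - j_\eta[n-1].
\end{equation}
\end{theorem}

\begin{definition}[\cite{jg}]
When $0 < \lambda(\eta) < \infty$, define mass functions on $\ZZ_+$ by
\[
p_\eta^+[n] = \frac{(n+1) p_\eta[n+1]}{\lambda(\eta)}, \quad
p_\eta^-[n] = \frac{(n+1) p_\eta[n]}{1+\lambda(\eta)}.
\]
\end{definition}

The main result is the identity of \cite[Theorem IV.3]{jg}. We assume only what is needed for its terms to be defined.

\begin{theorem} \label{thm:main}
Let $X$ on $\ZZ_+$ have finite mean, let $Y$ be geometric, and let $G_\eta$ be geometric with mean $\lambda(\eta)$. At every $\eta \in (0,1]$ with $\lambda(\eta) > 0$,
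\begin{align}
\frac{\partial}{\partial \eta} D(Z_\eta \| G_\eta)
&= \frac{\lambda_Y (1+\lambda(\eta))}{\eta} D(p_\eta^- \| p_\eta^+) \nonumber \\
&\quad + \frac{(1+\lambda_Y) \lambda(\eta)}{\eta} D(p_\eta^+ \| p_\eta^-), \label{eq:main}
\end{align}
where the first term is read as zero if $\lambda_Y = 0$. Both sides are finite for $\eta<1$. At $\eta = 1$ their common value may be $+\infty$.
\end{theorem}

Both theorems are proved in Section \ref{sec:pfmain}. The case $\eta = 1$ is the one used for the log-Sobolev inequality \cite[Corollary IV.4]{jg}. The value $+\infty$ occurs there, for example, when $X$ is bounded and $\lambda_X, \lambda_Y > 0$.

\section{Conclusions} \label{sec:conc}

For a geometric summand, the path from Definition \ref{def:beam} to the heat equation consists of one gamma integral, one sum of Gaussians and the chain rule. These replace all the Bessel, Laguerre and moment calculations of \cite[Sections VII--IX]{jg}. The product formula of \cite{jg} for two arbitrary summands is not needed, and we do not reprove it.

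The passage from the heat equation to entropy is a summation by parts, as in \cite{jg} and in the usual calculation of entropy production \cite{schnakenberg}. Like Barron \cite{barron} and De Palma and Trevisan \cite{depalma}, we work with an integrated identity, which here follows by monotone convergence. A reader willing to differentiate term by term, as in \cite{jg}, can stop at \eqref{eq:formal}. Everything after that point serves to remove this assumption.

\section{Proof of scaling relation, Theorem \ref{thm:scale}} \label{sec:pfscale}

\begin{IEEEproof}[Proof of Theorem \ref{thm:scale}]
Summing the exponential series in \eqref{eq:tdef} shows that $\com{Y}$ has the law of $\sqrt{1+\lambda_Y}\, \vc{W}$. Put $\vc{U} = \sqrt{\eta}\, \com{X} + \sqrt{1-\eta}\, \com{Y}$ and
\[
s' = \frac{s+a}{\eta} = \frac{s+\lambda_Y}{\eta} - \lambda_Y .
\]
Gaussian variances add, and $(1-\eta)(1+\lambda_Y) + (s-1) = \eta(s'-1)$. Hence, in law,
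\[
\vc{U} + \sqrt{s-1}\, \vc{W} = \sqrt{\eta} \left( \com{X} + \sqrt{s'-1}\, \vc{W} \right).
\]
Comparing planar densities at the origin and using Lemma \ref{lem:link}, we obtain $\psi_{\vc{U}}(s) = F_X(s')/\eta$.

Now let $Z$ be the right side of \eqref{eq:rep}. As $\ep z^V = 1/(1+a-az)$,
\begin{equation} \label{eq:pgf}
P_Z(z) = \frac{1}{1+a-az}\, P_X \left( 1 - \frac{\eta (1-z)}{1+a-az} \right),
\end{equation}
the argument of $P_X$ being $\ep z^{\xi_1}$. At $z = 1-1/s$ this says that $F_Z(s) = F_X(s')/\eta$. Thus $\psi_{\com{Z}} = \psi_{\vc{U}}$, so $\TT(Z)$ has the law of $\vc{U}$, as required.
\end{IEEEproof}

\section{Proof of heat equation and de Bruijn identity, Theorems \ref{thm:heat} and \ref{thm:main}} \label{sec:pfmain}

\begin{IEEEproof}[Proof of Theorem \ref{thm:heat}]
The chain rule applied to \eqref{eq:scale} gives
\[
\eta \frac{\partial}{\partial \eta} F_{Z_\eta}(s) = - \frac{\partial}{\partial s} \Bigl( (s+\lambda_Y) F_{Z_\eta}(s) \Bigr).
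\]
With $z = 1-1/s$ we have $F_{Z_\eta}(s) = (1-z) P_{Z_\eta}(z)$ and $dz/ds = (1-z)^2$, so
\begin{align*}
\eta \frac{\partial}{\partial \eta} P_{Z_\eta}(z)
&= (1-z) \frac{\partial}{\partial z} \Bigl( (\lambda_Y z - 1 - \lambda_Y) P_{Z_\eta}(z) \Bigr) \\
&= (1-z) \sum_{n=0}^\infty j_\eta[n] z^n .
\end{align*}
The function \eqref{eq:pgf} is smooth in $(\eta,z) \in (0,1] \times (-1,1)$, since the argument of $P_X$ stays in $(-1,1)$. We may therefore compare Taylor coefficients at $z=0$, which gives \eqref{eq:heat}.
\end{IEEEproof}

We turn to entropy, and assume from here on that $\lambda_X < \infty$. Put $r_1[n] = n+1$ and $r_{-1}[n] = n$, and for $\sigma = \pm 1$ define
\begin{align}
S_\sigma(\eta) &= \sum_{n=0}^\infty r_\sigma[n]\, p_\eta[n] \log \frac{p_\eta[n]}{p_\eta[n+\sigma]}, \label{eq:sdef} \\
S(\eta) &= \lambda_Y S_1(\eta) + (1+\lambda_Y) S_{-1}(\eta). \nonumber
\end{align}
A term with a zero coefficient is zero, and $x \log(x/0) = +\infty$ for $x>0$. Since $x \log (x/y) \geq -y$, the negative terms of \eqref{eq:sdef} have total modulus at most
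\begin{equation} \label{eq:neg}
\sum_{n=0}^\infty r_\sigma[n]\, p_\eta[n+\sigma] =
\begin{cases} \lambda(\eta), & \sigma = 1, \\ 1+\lambda(\eta), & \sigma = -1. \end{cases}
\end{equation}
So $S_\sigma$ and $S$ are well defined in $(-\infty,+\infty]$.

Write $\lambda = \lambda(\eta)$ and $L = \log(1+1/\lambda)$. When $\lambda > 0$, the definitions give
\begin{align*}
(1+\lambda) D(p_\eta^- \| p_\eta^+) &= S_1(\eta) - (1+\lambda) L, \\
\lambda D(p_\eta^+ \| p_\eta^-) &= S_{-1}(\eta) + \lambda L,
\end{align*}
so $\eta$ times the right side of \eqref{eq:main} is $S(\eta) + (\lambda - \lambda_Y) L$. On the left side, $\log p_{G_\eta}[n]$ is affine in $n$, so $D(Z_\eta \| G_\eta) = H(G_\eta) - H(Z_\eta)$, and both entropies are finite. From $H(G_\eta) = (1+\lambda)\log(1+\lambda) - \lambda \log \lambda$ we get $\eta\, \partial_\eta H(G_\eta) = (\lambda - \lambda_Y) L$. Hence \eqref{eq:main} is equivalent to
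\begin{equation} \label{eq:goal}
- \eta \frac{\partial}{\partial \eta} H(Z_\eta) = S(\eta).
\end{equation}
Formally, this is \eqref{eq:heat} followed by the summation by parts
\begin{align}
& \sum_{n=0}^\infty \bigl( j_\eta[n] - j_\eta[n-1] \bigr) \log p_\eta[n] \nonumber \\
& \qquad = \sum_{n=0}^\infty j_\eta[n] \log \frac{p_\eta[n]}{p_\eta[n+1]} = S(\eta). \label{eq:formal}
\end{align}
To make it rigorous we add $\epsilon$ inside the logarithms.

\begin{lemma} \label{lem:int}
If $\lambda_X < \infty$ and $0 < \alpha < 1$, then
\[
H(Z_\alpha) - H(X) = \int_\alpha^1 S(\eta) \frac{d\eta}{\eta}.
\]
\end{lemma}
\begin{IEEEproof}
For $\epsilon > 0$ let $\Phi_\epsilon(x) = \int_0^x \log(y+\epsilon)\, dy$. Both $\log(p_\eta[n] + \epsilon)$ and $\sum_n |j_\eta[n]|$ are uniformly bounded, the latter because $\lambda(\eta)$ is bounded. So \eqref{eq:heat}, Fubini's theorem and summation by parts give
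\begin{align*}
& \sum_{n=0}^\infty \Phi_\epsilon(p_X[n]) - \sum_{n=0}^\infty \Phi_\epsilon(p_\alpha[n]) \\
& \qquad = \int_\alpha^1 \sum_{n=0}^\infty j_\eta[n] \log \frac{p_\eta[n] + \epsilon}{p_\eta[n+1] + \epsilon} \, \frac{d\eta}{\eta}.
\end{align*}
As $\epsilon \downarrow 0$, the sums on the left decrease to $-H(X)-1$ and $-H(Z_\alpha)-1$. The sum on the right is $S(\eta)$ with $\epsilon$ added to the numerator and denominator in \eqref{eq:sdef}. Each term so modified keeps its sign and increases in modulus as $\epsilon \downarrow 0$. Apply monotone convergence to the positive and negative terms separately. The latter have a finite total by \eqref{eq:neg}, and the result follows.
\end{IEEEproof}

This already gives \eqref{eq:main} for almost every $\eta$. For the remaining values we use the next lemma, proved in Section \ref{sec:pfcont}.

\begin{lemma} \label{lem:cont}
Let $\lambda_X < \infty$ and $\sigma = \pm 1$. Then $S_\sigma$ is lower semicontinuous on $(0,1]$. If $S_\sigma(1) < \infty$, then $S_\sigma$ is finite and continuous on $(0,1]$.
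\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:int}, $S(\beta) < \infty$ for almost every $\beta$. For such $\beta$, apply Lemma \ref{lem:cont} to $Z_\beta$ in place of $X$. By \eqref{eq:semigroup}, $S$ is finite and continuous on $(0,\beta]$, and hence on all of $(0,1)$. Lemma \ref{lem:cont} also gives $S(\eta) \to S(1)$ as $\eta \uparrow 1$, by continuity if $S(1)$ is finite and by lower semicontinuity if it is not. Differentiating Lemma \ref{lem:int} now gives \eqref{eq:goal} at every $\eta \in (0,1]$.
\end{IEEEproof}

\section{Proof of continuity, Lemma \ref{lem:cont}} \label{sec:pfcont}

We use the log-sum inequality \cite[Theorem 2.7.1]{cover}: if non-negative sequences $x_m$, $y_m$ have finite sums $x$, $y$, then $x \log(x/y) \leq \sum_m x_m \log(x_m/y_m)$. We also use the fact that a sum of non-negative lower semicontinuous functions is lower semicontinuous. Applying this from both sides is the device of Pratt \cite{pratt}.

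\begin{IEEEproof}[Proof of Lemma \ref{lem:cont}]
Write $r = r_\sigma$, and let $f_\eta[n]$ be the $n$th term of \eqref{eq:sdef}. Each $f_\eta[n] + r[n] p_\eta[n+\sigma]$ is non-negative and lower semicontinuous in $\eta$. Since \eqref{eq:neg} is continuous, $S_\sigma$ is lower semicontinuous.

For a bound from above, let $k_m[n] = \pr(V + \xi_1 + \cdots + \xi_m = n)$, with $k_{-1} = 0$, and let $\kappa = (1+a)^2/\eta \geq 1$. We claim that whenever $r[n] \geq 1$,
\begin{equation} \label{eq:kernel}
k_m[n] \leq \kappa\, e^{m/r[n]} \bigl( k_m[n+\sigma] + k_{m+\sigma}[n+\sigma] \bigr).
\end{equation}
For $\sigma = 1$ this holds because $\pr(\xi_{m+1} = 1) = 1/\kappa$. For $\sigma = -1$, put $b = \eta - a \leq 1$. By \eqref{eq:pgf}, $k_m$ has generating function
\[
K_m(z) = \frac{(1-b+bz)^m}{(1+a-az)^{m+1}},
\]
so $(1+a-az) K_m' = (m+1) a K_m + m b K_{m-1}$. The coefficient of $z^{n-1}$ gives
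\[
(1+a) n k_m[n] = a (m+n) k_m[n-1] + b m k_{m-1}[n-1],
\]
and \eqref{eq:kernel} follows from $1 + m/n \leq e^{m/n}$.

Now suppose that $S_\sigma(1) < \infty$. Put
\[
c_m = \max \{ 1,\, p_X[m]/p_X[m+\sigma] \},
\]
with $c_m = 1$ when $r[m] p_X[m] = 0$. The positive terms of $S_\sigma(1)$ add up to $\ep ( r[X] \log c_X )$. Hence every $c_m$ is finite and $\ep ( (X+1) \log c_X ) < \infty$.

Let $w[m,n] = p_X[m] k_m[n]$ be the joint mass function of $(X,Z_\eta)$ in \eqref{eq:rep}, with $w[-1,n]=0$. By \eqref{eq:kernel},
\[
w[m,n] \leq \kappa c_m e^{m/r[n]} \bigl( w[m,n+\sigma] + w[m+\sigma,n+\sigma] \bigr).
\]
Summed over $m$, the left side is $p_\eta[n]$ and the bracket is at most $2 p_\eta[n+\sigma]$. The log-sum inequality therefore gives
\begin{equation} \label{eq:dom}
f_\eta[n] \leq u_\eta[n] := \sum_{m=0}^\infty w[m,n] \bigl( m + r[n] \log (2 \kappa c_m) \bigr),
\end{equation}
which also holds trivially when $r[n] = 0$. Each $u_\eta[n]$ is continuous in $\eta$, by dominated convergence. The total
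\[
\sum_{n=0}^\infty u_\eta[n] = \lambda_X + \ep \bigl( r[Z_\eta] \log(2 \kappa c_X) \bigr)
\]
is finite and continuous, because $\ep(Z_\eta \mid X) = \eta X + a$. In particular $S_\sigma$ is finite.

Finally, each $u_\eta[n] - f_\eta[n]$ is non-negative and lower semicontinuous. Indeed, it vanishes where $p_\eta[n] = 0$. Elsewhere it is continuous, since either $r[n] = 0$ or \eqref{eq:dom} forces $p_\eta[n+\sigma] > 0$. Summing over $n$ shows that $S_\sigma$ is upper semicontinuous, and so continuous.
\end{IEEEproof}

\end{document}
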